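# On convergence of best-response methods for potential and near-potential games with shared constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The simplest method for a generalized Nash equilibrium problem (GNEP) lets the players optimize in turn. With shared constraints, its general theory has been confined to potential games and to statements about accumulation points. We prove convergence of the iterates in three settings.

For linear shared constraints, every best-response sequence has finite length, whatever the order of play, if the pseudo-gradient of the game is a small Lipschitz perturbation of the gradient of a smooth strongly convex function. Such games need not have a potential. For nonconvex potentials and linear constraints, bounded sequences of the suitably regularized method converge after almost every polynomial perturbation of the potential. For smooth potential games with nonlinear player-convex constraints, the cyclic method with strongly convex subproblems converges if a piecewise nonsingularity condition holds at one accumulation point.

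No result assumes strict complementarity. Examples show that the error bound for GNEP implies neither convergence of the method nor any rate of convergence.

## 1 Introduction

We consider the GNEP with $N$ players and shared constraints, in which player $j$ solves

$$
\text{minimize}_{x^j}\ \ f_j(x^j,x^{-j})\qquad\text{subject to}\ \ g(x^j,x^{-j})\le 0. \tag{1.1}
$$

Here $x=(x^1,\dots,x^N)\in\mathbb R^n$, and $x^{-j}$ collects the variables of the other players. The functions $f_j$ and $g:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, and the components of $g$ are convex in each $x^j$. Individual constraints are included as components depending on one block only.

The *pseudo-gradient* of the game is $F=(\partial f_j/\partial x^j)_{j=1}^N$. The game has a *potential* $P$ if $F=\nabla P$. With $L_j(x,\mu^j)=f_j(x)+\langle\mu^j,g(x)\rangle$, the players' Karush–Kuhn–Tucker (KKT) conditions are

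$$
\frac{\partial L_j}{\partial x^j}(x,\mu^j)=0,\qquad \min\{\mu^j,-g(x)\}=0,\qquad j=1,\dots,N. \tag{1.2}
$$

We write (1.2) as $\Phi(u)=0$, where $u=(x,\mu^1,\dots,\mu^N)$. Its solution set $\bar U$ is typically a continuum. Izmailov and Solodov [12] established the local error bound

$$
\operatorname{dist}(u,\bar U)=O(\|\Phi(u)\|) \tag{1.3}
$$

under a full row rank condition, by splitting (1.2) into branches. They used it to prove fast local convergence of Newton-type methods; see also [6, 10].

In optimization, another principal use of error bounds is to prove convergence of decomposition methods from arbitrary starting points [15]. For GNEP, the basic method of this kind is the *best-response*, or Gauss–Seidel, method [7]. It starts from a feasible $x^0$. At step $k$, one player $j=j_k$ replaces their block by the solution of

$$
\text{minimize}_{x^j}\ \ f_j(x^j,x^{k,-j})+\frac{\tau_k}{2}\|x^j-x^{k,j}\|^2\qquad\text{subject to}\ \ g(x^j,x^{k,-j})\le0, \tag{1.4}
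$$

where $\tau_k\in[0,\bar\tau]$. The order of play is arbitrary unless we say that it is cyclic. A *round* of the cyclic method consists of one move of each player, in the order $1,\dots,N$.

Facchinei, Piccialli and Sciandrone [9] proved, under convexity and continuity assumptions, that accumulation points of the regularized method are equilibria when the game has a (generalized) potential. Little is known outside this class [16], apart from special models such as [17]. The contraction theory in [8] concerns uncoupled constraints. The results in [3] for finite near-potential games, and in [13] for a barrier method, concern approximate equilibria.

Even for potential games, the usual arguments for convergence of the whole sequence [1, 15] do not apply. They bound the stationarity residual of the potential by the step length. With shared constraints, an equilibrium need not be stationary for $P$ on the feasible set, and $P$ usually varies along the equilibrium set.

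We use the branches of the KKT systems in a different way. On each branch there is a basis in which every coordinate of the step has the sign of descent. This yields three results.

- For linear constraints and games close to a strongly convex potential game, $\sum_k\|x^{k+1}-x^k\|\le C\|F(x^0)\|$ (Theorem 3.1). To our knowledge, convergence is new here even for exact potential games.
- For linear constraints and strongly convex subproblems, bounded sequences converge for all strictly convex potentials and for generic nonconvex ones (Theorem 3.2).
- For smooth potential games with nonlinear constraints, cyclic order and strongly convex subproblems, convergence follows from nonsingularity of one matrix per branch at a single accumulation point (Theorem 4.1).

Three examples mark the limits of these results. The admissible distance from a potential game must depend on the constraints (Example 3.1). Convergence can be arbitrarily slow although (1.3) holds (Example 3.2). With one convex quadratic constraint, the method can fail to converge although the potential is strongly convex and the rank condition of [12] holds (Example 4.1).

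Section 2 contains the general length bound. Section 3 treats linear constraints, and Section 4 nonlinear ones.

Norms are Euclidean unless indicated, and $\Pi_V$ is the orthogonal projector onto a subspace $V$. Positive constants $c$ and $C$ may change from line to line. We set

$$
s^k=x^{k+1}-x^k,\qquad z^k=F(x^{k+1})+\tau_ks^k .
$$

We say that *the subproblems are strongly convex* if the objective in (1.4) is strongly convex on its feasible set, with a modulus $\alpha>0$ independent of $k$. This holds for player-convex costs if $\tau_k\ge\alpha$. It also holds for any $C^2$ costs on a bounded feasible set if the $\tau_k$ are large enough. In a potential game it gives

$$
P(x^k)-P(x^{k+1})\ge-\langle z^k,s^k\rangle+\frac\alpha2\|s^k\|^2,\qquad \langle z^k,s^k\rangle\le0. \tag{1.5}
$$

If the sequence then has an accumulation point, $\{P(x^k)\}$ converges and $\sum_k\|s^k\|^2<\infty$.

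## 2 A length bound for sequences with componentwise descent

Let $\mathcal D\subset\mathbb R^n$ be a finite set of unit vectors. A subspace spanned by a subset of $\mathcal D$ is called a *flat*. We consider sequences whose steps have representations satisfying

$$
s^k=\sum_{d\in\mathcal D}\sigma^k_d\,d,\qquad \sigma_d^k\langle z^k,d\rangle\le0\ \ \forall d\in\mathcal D,\qquad \ell_k:=\sum_{d\in\mathcal D}|\sigma^k_d|\le K\|s^k\|. \tag{2.1}
$$

Steps may be arbitrarily short compared with $\|F(x^k)\|$, as happens when a player is blocked by the others.

The next lemma is related to the theorem of Güntürk and Thao [11] that products of relaxed projections onto finitely many subspaces have trajectories of finite length. That theorem essentially covers quadratic $P$, $h=0$, and steps along one direction at a time. The idea of an induction over subspaces comes from that setting.

**Lemma 2.1** *Given $\mathcal D$, $K$, $\bar\tau$ and $0<\alpha\le\Lambda$, there exist $\varepsilon>0$ and $C>0$ with the following property. Let $F=\nabla P+h$ on $\mathbb R^n$, where $P$ is $\alpha$-strongly convex, $\nabla P$ is $\Lambda$-Lipschitz, and $h$ is $\varepsilon$-Lipschitz. Then every sequence satisfying (2.1) obeys*

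$$
\sum_{k=0}^\infty\|s^k\|\le C\|F(x^0)\|.
$$

**Proof.** For now, let $\varepsilon\le1$ be arbitrary. No constant below depends on it. Then $F$ is Lipschitz with constant $\lambda=\Lambda+1$. For a flat $V$, define

$$
r_V(x)=\|\Pi_VF(x)\|,\qquad \delta_k^V=\varepsilon\ell_k+\sum_{d\notin V}|\sigma_d^k|.
$$

We shall prove by induction on $\dim V$ that

$$
\sum_{k=p}^{q-1}\ell_k\le C_V\Big(r_V(x^p)+\sum_{k=p}^{q-1}\delta_k^V\Big)\qquad\forall\, p<q. \tag{2.2}
$$

For $V=\operatorname{span}\mathcal D$ we have $\delta_k^V=\varepsilon\ell_k$. Since $\|s^k\|\le\ell_k$, the lemma will follow on taking $\varepsilon\le1/(2C_V)$.

For $V=\{0\}$, (2.2) is trivial. Fix a nonzero flat $V$, and suppose that (2.2) holds with a constant $C_*\ge1$ for all flats properly contained in $V$.

*Step 1: a gap function.* Set

$$
G(x)=\max_{\xi\in V}\{P(x)-P(x+\xi)-\langle h(x),\xi\rangle\},\qquad G_k=G(x^k).
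$$

The maximizer has norm at most $r_V(x)/\alpha$, and

$$
\frac{r_V(x)^2}{2\Lambda}\le G(x)\le\frac{r_V(x)^2}{2\alpha}. \tag{2.3}
$$

We claim that

$$
G_k-G_{k+1}\ge cE_k-C\big(r_V(x^k)+\ell_k\big)\delta_k^V,\qquad E_k:=\ell_k^2+\sum_{d\in V}|\sigma_d^k|\,|\langle F(x^k),d\rangle|. \tag{2.4}
$$

Write $x=x^k$ and $s^k=v+w$, where $v=\sum_{d\in V}\sigma_d^kd$. Let $\xi$ be the maximizer at $x^{k+1}$. Using $v+\xi$ as a trial vector at $x$, we obtain

$$
\begin{aligned}
G_k-G_{k+1}\ge{}&\big[P(x)-P(x+v)-\langle h(x),v\rangle\big]+\langle h(x^{k+1})-h(x),\xi\rangle\\
&+\big[P(x+v)-P(x+v+\xi)-P(x+v+w)+P(x+v+w+\xi)\big].
\end{aligned}
$$

The last bracket is at least $-\Lambda\|w\|\|\xi\|$. Applying strong convexity to the first bracket gives

$$
G_k-G_{k+1}\ge-\langle F(x^{k+1}),v\rangle+\frac\alpha2\|v\|^2-(\Lambda\|w\|+\varepsilon\ell_k)(\|v\|+\|\xi\|).
$$

Here $\|w\|\le\delta_k^V$, $\|v\|\le\ell_k$, and $\|\xi\|\le(r_V(x^k)+\lambda\ell_k)/\alpha$. By (2.1),

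$$
-\langle F(x^{k+1}),v\rangle\ge\sum_{d\in V}|\sigma_d^k||\langle z^k,d\rangle|-\bar\tau\ell_k\|w\|,\qquad \|v\|^2\ge\frac{\ell_k^2}{K^2}-2\ell_k\|w\|.
$$

Since also $|\langle F(x^k),d\rangle|\le|\langle z^k,d\rangle|+(\lambda+\bar\tau)\ell_k$, (2.4) follows.

*Step 2: phases.* As $\mathcal D$ is finite, there is $\nu\ge1$ such that

$$
\|\Pi_{\operatorname{span}\mathcal S}\,y\|\le\nu\max_{d\in\mathcal S}|\langle y,d\rangle|
$$

for all $y$ and all nonempty $\mathcal S\subset\mathcal D$. Put $\beta=1/(4\lambda\nu C_*)$.

Given an index $p$, let $r=r_V(x^p)$. We define a *phase* $p\le k<q$ such that, with $\ell=\sum_{k=p}^{q-1}\ell_k$ and $\delta=\sum_{k=p}^{q-1}\delta_k^V$,

$$
\sum_{k=p}^{q-1}E_k\ge(r+\ell)(c\ell-C\delta). \tag{2.5}
$$

If $r=0$, take $q=p+1$. Then (2.5) is evident.

Let $r>0$. By the pigeonhole principle, there is $\eta\in\{1,\beta,\dots,\beta^{|\mathcal D|}\}$ such that none of the numbers $|\langle F(x^p),d\rangle|$, $d\in\mathcal D\cap V$, lies in $(\beta\eta r,\eta r]$. Let $V'$ be spanned by those $d\in\mathcal D\cap V$ for which this number is at most $\beta\eta r$. Then

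$$
r_{V'}(x^p)\le\nu\beta\eta r=\frac{\eta r}{4\lambda C_*}<r,
$$

so $V'\ne V$. Let $q$ be the first index for which $\ell\ge\eta r/(2\lambda)$. If there is none, the phase remains incomplete.

For a complete phase, put $S=\sum_{k=p}^{q-1}\sum_{d\in V\setminus V'}|\sigma_d^k|$. The induction hypothesis for $V'$ gives $\ell\le\ell/2+C_*(S+\delta)$, and hence

$$
S\ge\frac{\ell}{2C_*}-\delta.
$$

For $p\le k<q$ we have $\|F(x^k)-F(x^p)\|\le\eta r/2$. Thus $|\langle F(x^k),d\rangle|\ge\eta r/2$ for all $d\in\mathcal D\cap(V\setminus V')$, and

$$
\sum_{k=p}^{q-1}E_k\ge\frac{\eta r}{2}S+\ell_{q-1}^2 .
$$

Recall that $\eta\ge\beta^{|\mathcal D|}$. If $\ell\le\eta r/\lambda$, then $r\ge(r+\ell)/2$, and the first term gives (2.5). Otherwise $\ell_{q-1}\ge\ell/2$ and $r\le C\ell$, and the second term gives (2.5).

*Step 3: summation.* Within a complete phase, $r_V(x^k)+\ell_k\le C(r+\ell)$. By (2.4) and (2.5),

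$$
G_p-G_q\ge(r+\ell)(c_0\ell-C_0\delta)
$$

for some constants $c_0,C_0>0$. By (2.3), $\sqrt{G_p}+\sqrt{G_q}\le C(r+\ell)$.

If $c_0\ell\ge2C_0\delta$, these inequalities give $\ell\le C_1(\sqrt{G_p}-\sqrt{G_q})$. Otherwise $\ell\le C\delta$ and $G_q\le G_p+C(\sqrt{G_p}+\delta)\delta$, so that $\sqrt{G_q}\le\sqrt{G_p}+C\delta$. In both cases,

$$
\ell\le C_1\big(\sqrt{G_p}-\sqrt{G_q}\big)+C_2\delta. \tag{2.6}
$$

Now split an arbitrary range of indices starting at $p$ into consecutive complete phases and a remainder starting at $p'$. Let $\Delta$ be the sum of the $\delta_k^V$ over the range. Summing (2.6) bounds the total length of the complete phases by $C_1\sqrt{G_p}+C_2\Delta$. It also shows that $\sqrt{G_{p'}}\le\sqrt{G_p}+(C_2/C_1)\Delta$. The remainder has length at most $r_V(x^{p'})\le\sqrt{2\Lambda G_{p'}}$. Together with (2.3), this proves (2.2). ∎

When strong convexity is not available, we use the following elementary fact.

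**Lemma 2.2** *Let $s^k\to0$, and let $\hat x$ be an accumulation point of a nonconvergent sequence $\{x^k\}$. Let $\Psi$ be continuous near $\hat x$. Suppose that $\|\Psi(x^{k+1})-\Psi(x^k)\|\le\gamma_k$ for all large $k$ with $x^k$ near $\hat x$, where $\gamma_k\ge0$ and $\sum_k\gamma_k<\infty$.*

*Then for every small $\rho>0$ there is an accumulation point $x$ with $\|x-\hat x\|=\rho$ and $\Psi(x)=\Psi(\hat x)$.*

**Proof.** Let $x^{k_l}\to\hat x$. For small $\rho$, there is a first index $m_l>k_l$ with $\|x^{m_l}-\hat x\|\ge\rho$. Then $\|x^{m_l}-\hat x\|\to\rho$, and for large $l$,

$$
\|\Psi(x^{m_l})-\Psi(x^{k_l})\|\le\sum_{k\ge k_l}\gamma_k\to0.
$$

Any accumulation point of $\{x^{m_l}\}$ has the required properties. ∎

## 3 Convergence for GNEP with linear constraints

In this section $g(x)=Ax-b$, where $A=(A_1,\dots,A_N)$ is partitioned according to the players.

For each $j$ and each linearly independent set of rows of $A_j$, including the empty set, fix a completion of these rows to a nonsingular square matrix $R$. Let $\mathcal D$ consist of the normalized columns of all the matrices $R^{-1}$, each placed in the corresponding block of $\mathbb R^n$. This finite set does not depend on $b$ or on the costs.

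**Lemma 3.1** *Every sequence generated by (1.4) satisfies (2.1), with $K$ depending only on $A$. If the sequence converges and every player moves infinitely often, then its limit satisfies (1.2) with some multipliers.*

**Proof.** Let $j=j_k$. The KKT conditions of (1.4) give $z^{k,j}+A_j^{\rm T}\mu=0$, where $\mu\ge0$ is supported on constraints active at $x^{k+1}$. By Carathéodory's theorem, we may assume that the rows of $A_j$ in this support are linearly independent. Let $R$ be their completion.

Expand $s^{k,j}$ in the columns of $R^{-1}$. The coefficient corresponding to a constraint $i$ is

$$
(As^k)_i=b_i-(Ax^k)_i\ge0,
$$

and the scalar product of that column with $z^{k,j}$ is $-\mu_i\le0$. The remaining columns are orthogonal to $z^{k,j}$. Since there are finitely many matrices $R$, this proves (2.1).

Suppose that $x^k\to x^*$. For large $k$ with $j_k=j$, the vector $-z^{k,j}$ lies in the closed cone generated by the rows of $A_j$ active at $x^*$. Passing to the limit gives (1.2). ∎

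Our main result requires no constraint qualification, no boundedness of the feasible set, and no regularization.

**Theorem 3.1** *Given $A$, $\bar\tau\ge0$ and $0<\alpha\le\Lambda$, there exist $\varepsilon>0$ and $C>0$ with the following property. Let $b$ be arbitrary, and let $F=\nabla P+h$ on $\mathbb R^n$, where $P$ is $\alpha$-strongly convex, $\nabla P$ is $\Lambda$-Lipschitz, and $h$ is $\varepsilon$-Lipschitz.*

*Then for every feasible $x^0$, every order of play, and all $\tau_k\in[0,\bar\tau]$, the method (1.4) is well defined and*

$$
\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C\|F(x^0)\|.
$$

*In particular, $\{x^k\}$ converges. If every player moves infinitely often, the limit is an equilibrium of (1.1).*

**Proof.** Take $\varepsilon$ from Lemma 2.1, and reduce it so that $\varepsilon\le\alpha/2$. Then each $f_j$ is strongly convex in $x^j$. Hence (1.4) has a unique solution, and KKT points are equilibria. Apply Lemmas 3.1 and 2.1. ∎

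**Remark 3.1** The theorem covers weakly coupled games, for which $P(x)=\sum_j\varphi_j(x^j)$. It also covers affine $F$ whose matrix has a positive definite symmetric part and a sufficiently small skew part. We have not attempted to obtain sharp constants.

For cyclic order, let $u^l$ consist of the iterate after round $l$ and the multipliers computed in that round. Then $\|\Phi(u^l)\|$ is at most a constant times the length of the round. Therefore $\sum_l\|\Phi(u^l)\|\le C\|F(x^0)\|$, and a residual below $\delta$ is reached within $O(1/\delta)$ rounds.

For uncoupled constraints, weak coupling of the costs ensures convergence with a threshold independent of the strategy sets [8]. With shared constraints, the dependence of $\varepsilon$ on $A$ cannot be removed.

**Example 3.1** Identify $\mathbb R^2$ with $\mathbb C$, and consider two players with

$$
f_1=\tfrac12|x^1-\mathrm i\varepsilon x^2|^2,\qquad f_2=\tfrac12|x^2-\mathrm i\varepsilon x^1|^2,
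$$

where $\varepsilon>0$ is arbitrary. Then $F$ is the identity plus a skew-symmetric map of norm $\varepsilon$.

Choose an integer $q\ge3$ with $\tan(\pi/q)\le\varepsilon$. Put $\theta=2\pi/q$ and $e_l=e^{\mathrm il\theta}$. Let the feasible set be the convex hull of the points $(e_l,e_l)$ and $(e_{l+1},e_l)$, $l=1,\dots,q$.

The $e_l$ are the vertices of a polygon. Hence the feasible set of player 1 given $x^2=e_l$ is the segment $[e_l,e_{l+1}]$, and so is that of player 2 given $x^1=e_{l+1}$. In both cases, the derivative of the player's cost at $e_{l+1}$ in the direction $e_{l+1}-e_l$ is

$$
1-\cos\theta-\varepsilon\sin\theta\le0.
$$

Thus exact best responses cycle forever: $(e_l,e_l)\to(e_{l+1},e_l)\to(e_{l+1},e_{l+1})\to\cdots$.

Next we show that the iterates in Theorem 3.1 admit no rate of convergence.

**Example 3.2** Consider three scalar players with $f_j=\frac12x_j^2$ and the shared constraints

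$$
x_2\le x_1\le x_3\le x_1+x_2 .
$$

The costs are quadratic and the constraints are linear, so (1.3) holds at every solution; see [6, Theorem 8] and [12, Remark 3.1].

In terms of the slacks $a=x_1-x_2$, $a'=x_1+x_2-x_3$ and $a''=x_3-x_1$,

$$
x=(a+a'+a'',\ a'+a'',\ a+a'+2a'')\ge0.
$$

Each player therefore decreases their variable as far as possible. One round with $\tau_k=0$ acts by

$$
(a,a',a'')\mapsto(|a-a'|,\ \min\{a,a'\}+a'',\ 0).
$$

After the first round, this is the subtractive Euclidean algorithm.

Let $a''=0$, $a=1$, and $1/a'=[n_1;n_2,\dots]$, an infinite continued fraction with $n_1\ge1$. Then the iterates tend to $0$. After $n_1+\dots+n_l$ rounds, the larger slack is at least $\pi_l=\prod_{i\le l}(n_i+1)^{-1}$. It stays at least $\pi_l/2$ for $\lfloor n_{l+1}/2\rfloor$ further rounds.

Given any positive sequence $\omega_k\to0$, we can thus choose the $n_l$ recursively so that the norm of the iterate after $k$ rounds exceeds $\omega_k$ for infinitely many $k$. Moreover, for almost every real number the averages of $\log(n_l+1)$ are bounded, while those of $n_l$ tend to infinity [14]. Hence convergence fails to be R-linear for almost every feasible starting point.

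We now drop strong convexity of the potential. Convexity alone is not sufficient, even without shared constraints [2]. For a convergence result of a different kind, on piecewise affine convex functions, see [18]. We use the following condition.

**(G)** *For no nonzero flat $V$ does a translate of $V$ contain $n+1$ distinct points at which $P$ has the same value and $\Pi_V\nabla P=0$.*

**Theorem 3.2** *Let the game have a $C^2$ potential $P$ satisfying* (G)*, and let the subproblems be strongly convex. Then every bounded sequence generated by (1.4) converges. If every player moves infinitely often, the limit is a KKT point, and hence an equilibrium if the costs are player-convex.*

*Condition* (G) *holds for every strictly convex $P$. For an arbitrary $C^2$ function $P$, it holds for $P+Q$ for almost every polynomial $Q$ of degree at most $2n+1$.*

**Proof.** Let $\mathcal Z(x)=\{d\in\mathcal D\mid\langle\nabla P(x),d\rangle=0\}$. Choose an accumulation point $\hat x$ minimizing $|\mathcal Z(\hat x)|$, and put $V=\operatorname{span}\mathcal Z(\hat x)$. Near $\hat x$ we have $\mathcal Z(x)\subset\mathcal Z(\hat x)$. By minimality, all nearby accumulation points satisfy $\Pi_V\nabla P=0$.

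Since $s^k\to0$, for large $k$ with $x^k$ near $\hat x$ we have $|\langle z^k,d\rangle|\ge c$ for all $d\in\mathcal D\setminus V$. By (2.1) and (1.5),

$$
\|\Pi_{V^\perp}s^k\|\le\sum_{d\notin V}|\sigma_d^k|\le C\big(P(x^k)-P(x^{k+1})\big).
$$

If the sequence did not converge, Lemma 2.2 with $\Psi=\Pi_{V^\perp}$ would give infinitely many accumulation points in $\hat x+V$ near $\hat x$. They all have the same value of $P$, contradicting (G). The statement about the limit follows from Lemma 3.1.

A strictly convex function has at most one stationary point on an affine subspace, so it satisfies (G).

Finally, fix a flat $V$ of dimension $p\ge1$. The tuples of $n+1$ distinct points lying in a common translate of $V$ form a manifold of dimension $n+np$. Violating (G) at such a tuple imposes $n+(n+1)p$ equations on $P+Q$.

These equations are independent as functions of $Q$. Indeed, the products of affine functions with $\prod_{l\ne i}\|x-x_{(l)}\|^2$ interpolate arbitrary values and gradients at the points $x_{(0)},\dots,x_{(n)}$. The violating pairs of a polynomial and a tuple therefore form a $C^1$ manifold whose dimension is $p$ less than that of the space of polynomials. Its projection onto that space has measure zero. As there are finitely many flats, the proof is complete. ∎

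## 4 Nonlinear constraints

For nonlinear constraints, the bases in Lemma 3.1 vary with $x$, and alternating moves can produce a drift along the equilibrium set. A similar effect is known for sub-Riemannian gradient flows [5]. We control the drift by constructing a mapping that changes no faster than the potential decreases, up to summable terms. The construction uses cutoff functions in the manner of Whitney's extension theorem.

**Lemma 4.1** *Let $S_0\subset S$ be finite sets. Let functions $y_i$ and vector fields $d_i$, $i\in S$, be $C^\infty$ near $\hat x$, with $y_S(\hat x)=0$. Suppose that*

$$
M_T(x)=\big(y_l'(x)d_i(x)\big)_{i,l\in T}
$$

*is nonsingular at $\hat x$ whenever $S_0\subset T\subset S$.*

*Then near $\hat x$ there is a mapping $\Psi$ into $\mathbb R^n$, with Lipschitz derivative, such that $\Psi(x)=x$ whenever $y_S(x)=0$, and*

$$
\|\Psi'(x)d_i(x)\|\le C\big(|y_i(x)|+\|y_{S_0}(x)\|\big)\qquad\forall\, i\in S. \tag{4.1}
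$$

**Proof.** We work on a small ball around $\hat x$ on which $\|y_S\|\le1$. All sets $T$ below satisfy $S_0\subset T\subset S$. For $|S_0|\le q\le|S|$, define

$$
\rho_q(x)=\min_{|T|=q}\|y_T(x)\|_\infty .
$$

These functions are Lipschitz and nondecreasing in $q$.

For a function $\psi$, put $w_T[\psi]=M_T^{-1}(\psi'd_i)_{i\in T}$. Wherever $\psi$ is smooth,

$$
\big(\psi-\langle w_T[\psi],y_T\rangle\big)'d_i=-\langle w_T[\psi]'d_i,\,y_T\rangle\qquad\forall\, i\in T. \tag{4.2}
$$

Fix a coordinate function $\varphi$. By downward induction on $q$, we construct functions $\psi_q$ with Lipschitz gradient, equal to $\varphi$ where $y_S=0$, such that:

(a) $|\psi_q'd_i|\le C\max\{|y_i|,\rho_q\}$ for all $i\in S$;

(b) $\psi_q$ is $C^\infty$ where $\rho_q>0$, and its derivatives of each order $p\ge2$ are $O(\rho_q^{2-p})$ there.

The functions obtained for $q=|S_0|$ are the components of $\Psi$. For $q=|S|$, take $\psi_q=\varphi-\langle w_S[\varphi],y_S\rangle$ and use (4.2).

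Suppose that $\psi_q$ is given, with $q>|S_0|$. Fix a smooth function $\chi$ equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$. For $|T|=q-1$, define on $\{\rho_q>0\}$

$$
\chi_T=\prod_{i\in T,\ l\in S\setminus T}\chi(y_i/y_l),\qquad \kappa_T=\chi_T\,\langle w_T[\psi_q],y_T\rangle .
$$

If $y_l(x)=0$ for some $l\notin T$, then $y_T(x)\ne0$, because $\rho_q(x)>0$. The product, wherever defined, vanishes near such a point, and we set $\chi_T=0$ there. Thus $\chi_T$ is smooth on $\{\rho_q>0\}$.

On the support of $\chi_T$,

$$
\rho_q=\min_{l\notin T}|y_l|,\qquad\|y_T\|_\infty\le\rho_q/2.
$$

On this set, derivatives of order $p\ge0$ of $\chi_T$ are $O(\rho_q^{-p})$. Those of $y_T$ are $O(\rho_q^{1-p})$, and by (a) and (b), so are those of $w_T[\psi_q]$. Hence derivatives of order $p\ge0$ of $\kappa_T$ are $O(\rho_q^{2-p})$. Since $\rho_q$ is Lipschitz, the extension of $\kappa_T$ by zero has a Lipschitz gradient. Set

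$$
\psi_{q-1}=\psi_q-\sum_{|T|=q-1}\kappa_T .
$$

This function equals $\varphi$ where $y_S=0$, and it satisfies (b).

Where $\rho_{q-1}\ge\rho_q/4$, property (a) for $\psi_{q-1}$ follows from (a) for $\psi_q$ and from $\|\kappa_T'\|\le C\rho_q$.

At a point where $\rho_{q-1}<\rho_q/4$, let $T$ attain the minimum defining $\rho_{q-1}$. Then $|y_l|\ge\rho_q$ for all $l\notin T$. Consequently $\chi_T=1$ nearby, and all the other cutoffs vanish nearby. For $i\notin T$, (a) follows from $\rho_q\le|y_i|$. For $i\in T$, it follows from (4.2), since $w_T[\psi_q]'$ is bounded. ∎

For a feasible $\bar x$, let $I^j$ be the set of constraints that are active at $\bar x$ and depend on $x^j$. The *playerwise linear independence constraint qualification* (LICQ) means that each matrix $\frac{\partial g_{I^j}}{\partial x^j}(\bar x)$ has full row rank.

Given multipliers $\bar\mu^j$ supported on $I^j$, let $I^j_+=\{i\mid\bar\mu^j_i>0\}$. Let $W$ be the Jacobian at $\bar x$ of the mapping

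$$
x\mapsto\Big(\frac{\partial L_j}{\partial x^j}(x,\bar\mu^j)\Big)_{j=1}^N.
$$

This matrix is generally not symmetric, even in a potential game.

**Theorem 4.1** *Let the game have a potential $P$, and let $P$ and $g$ be $C^\infty$. Let $\{x^k\}$ be generated by (1.4) in cyclic order, with strongly convex subproblems. Suppose that playerwise LICQ holds at an accumulation point $\bar x$. Then $\bar x$ satisfies (1.2) with unique multipliers $\bar\mu^j$ supported on $I^j$.*

*If, in addition, the matrix*

$$\begin{pmatrix}W&E^{\rm T}\\ E&0\end{pmatrix},\qquad E=\operatorname{diag}\Big(\frac{\partial g_{B^1}}{\partial x^1}(\bar x),\dots,\frac{\partial g_{B^N}}{\partial x^N}(\bar x)\Big), \tag{4.3}
$$

*is nonsingular for every choice of sets $I^j_+\subset B^j\subset I^j$, then $x^k\to\bar x$.*

**Proof.** Complete each $\frac{\partial g_{I^j}}{\partial x^j}(x)$ by constant rows to a square matrix that is nonsingular near $\bar x$. Let $R(x)$ be the block diagonal matrix so obtained, and let $S_0$ index the added rows. Denote the columns of $R(x)^{-1}$ by $d_i(x)$, and put

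$$
y(x)=R(x)^{-\rm T}\nabla P(x).
$$

Consider a move of player $j$ near $\bar x$, and let $\sigma^k=R(x^{k+1})s^k$. Let $\mu_i\ge0$ be the multipliers of (1.4), indexed by the rows of block $j$, with $\mu_i=0$ for the added rows. For all rows of this block,

$$
y_i(x^{k+1})=-\mu_i+O(\|s^k\|). \tag{4.4}
$$

Every player moves once in any $N$ consecutive steps, and $s^k\to0$. Passing to the limit in (4.4) proves the first assertion, with multipliers $-y_i(\bar x)$. It also follows that

$$
\|y_{S_0}(x^{k+1})\|\le C\sum_{l=k}^{k+N-1}\|s^l\| \tag{4.5}
$$

for large $k$ with $x^k$ near $\bar x$.

If $\mu_i>0$, the corresponding constraint is active at $x^{k+1}$ and satisfied at $x^k$. Its convexity in $x^j$ then gives $\sigma^k_i\ge0$. Thus $-\langle z^k,s^k\rangle=\sum_i\mu_i|\sigma_i^k|$. By (1.5) and (4.4),

$$
\sum_i|y_i(x^{k+1})|\,|\sigma_i^k|+\|s^k\|^2\le C\big(P(x^k)-P(x^{k+1})\big). \tag{4.6}
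$$

Differentiating $R(x)^{\rm T}y(x)=\nabla P(x)$ gives $R(\bar x)^{\rm T}y'(\bar x)=W$. Hence

$$
y_l'(\bar x)d_i(\bar x)=\langle d_l(\bar x),Wd_i(\bar x)\rangle.
$$

Let $S(x)=\{i\mid y_i(x)=0\}$. If $S_0\subset T\subset S(\bar x)$, then the vectors $d_i(\bar x)$, $i\in T$, form a basis of $\ker E$ for one of the choices in (4.3). Nonsingularity of (4.3) implies that $M_T(\bar x)$ is nonsingular.

Take a small open neighborhood of $\bar x$ in which all these matrices remain nonsingular and $S(x)\subset S(\bar x)$. Among the accumulation points in it, choose $\hat x$ minimizing $|S(\hat x)|$, and put $S=S(\hat x)$. By (4.5), $S_0\subset S$. By minimality, $y_S=0$ at all accumulation points near $\hat x$.

Let $\Psi$ be given by Lemma 4.1 at $\hat x$. Estimate (4.1) also holds for $i\notin S$, since $|y_i|$ is then bounded away from zero near $\hat x$. As $\Psi'$ is Lipschitz,

$$
\|\Psi(x^{k+1})-\Psi(x^k)\|\le C\Big(\sum_i|y_i(x^{k+1})||\sigma_i^k|+\|y_{S_0}(x^{k+1})\|\|s^k\|+\|s^k\|^2\Big)
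$$

for large $k$ with $x^k$ near $\hat x$. By (4.5) and (4.6), the right-hand side is bounded by a summable sequence.

If $\{x^k\}$ did not converge, Lemma 2.2 would give an accumulation point $x\ne\hat x$ near $\hat x$ with $x=\Psi(x)=\Psi(\hat x)=\hat x$. This contradiction completes the proof. ∎

The condition on (4.3) is automatic for the usual models of shared resources.

**Corollary 4.1** *Let the game have a strongly convex $C^\infty$ potential, and let $g(x)=\sum_jg^j(x^j)$, where the components of each $g^j$ are convex and $C^\infty$. If playerwise LICQ holds at some accumulation point of the cyclic method, then the whole sequence converges to an equilibrium.*

**Proof.** Here $W$ is the sum of $\nabla^2P(\bar x)$ and a positive semidefinite block diagonal matrix. Thus $W$ is positive definite. Since $E$ has full row rank, (4.3) is nonsingular. ∎

The rank condition in [12, Theorem 3.1] concerns the matrix obtained from (4.3) by taking $B^j=I_+^j$ and replacing the lower left block by the full Jacobian of the active constraints. It cannot take the place of our condition.

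**Example 4.1** Let player 1 control $(u,s)\in\mathbb C\times\mathbb R$ and player 2 control $(v,t)\in\mathbb C\times\mathbb R$. Let

$$
g=\tfrac12|u-v|^2-s-t+\tfrac92,
$$

$$
f_1=f_2=P=\tfrac12\big(|u-3v|^2+|v|^2+s^2+t^2\big)+\varepsilon\,\frac{23\,(s-1)\operatorname{Im}(\bar uv)}{1+\|x\|^2}.
$$

The last fraction has bounded second derivatives, so $P$ is strongly convex for small $\varepsilon>0$. The game is invariant under simultaneous rotation of $u$ and $v$. Every point of the circle

$$
u=2v,\qquad|v|=1,\qquad s=1,\qquad t=4
$$

is an equilibrium, with $\mu^1=1$ and $\mu^2=4$. Playerwise LICQ and strict complementarity hold there, so best responses are smooth nearby.

We linearize at $v=1$. Subscripts $1$ and $2$ denote real and imaginary parts, and $\phi=2\,dv_2-du_2$. The linearized KKT equations are

$$
\begin{array}{llll}
\text{player 1:}&2\,du_1-4\,dv_1+d\mu^1=0,&2\phi+\varepsilon\,ds=0,&d\mu^1=ds+\varepsilon\phi,\\
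\text{player 2:}&14\,dv_1-7\,du_1-d\mu^2=0,&7\phi+2\varepsilon\,ds=0,&d\mu^2=dt,\\
\text{constraint:}&du_1-dv_1=ds+dt.
\end{array} \tag{4.7}
$$

Together they force $\phi=ds=0$, and then $du_1=dv_1=dt=d\mu^1=d\mu^2=0$. The $7\times8$ matrix of (4.7) thus has a one-dimensional kernel, and so has full row rank. By [12, Theorem 3.1], the error bound (1.3) holds at every point of the circle.

Now take $\tau_k=0$. One round induces a smooth map of $(|v|,t)$ with fixed point $(1,4)$. Solving (4.7) for each player in turn shows that its derivative preserves $dv_1+dt$ and tends to

$$
\frac1{45}\begin{pmatrix}38&10\\7&35\end{pmatrix}
$$

as $\varepsilon\to0$. Its eigenvalues are therefore $1$ and a number close to $28/45$. An eigenvector for $1$ is close to $(10,7)$, and along it $ds$ is close to $2$. To first order, the round rotates $v$ through the angle

$$
\tfrac12\big(\tfrac12-\tfrac27\big)\varepsilon\,ds=\tfrac3{28}\varepsilon\,ds.
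$$

By the center manifold theorem for maps [4], there is a locally invariant $C^2$ curve through $(1,4)$ tangent to this eigenvector. Let $\zeta(|v|,t)$ be the value of $P$ after the response of player 1, minus the value of $P$ on the circle. By the envelope theorem, $\nabla\zeta(1,4)=(3,3)$. Hence $\zeta$ is a local coordinate on the curve.

On this curve, a round maps $\zeta$ to $\zeta^+=\zeta+O(\zeta^2)$ and rotates $v$ through $\kappa\zeta+O(\zeta^2)$, where $\kappa>0$. By (1.5),

$$
\zeta-\zeta^+\ge c|v^+-v|^2\ge c'\zeta^2.
$$

Starting from a small $\zeta_0>0$, the values $\zeta_l$ after $l$ rounds therefore decrease to $0$, with $1/\zeta_{l+1}-1/\zeta_l\le C$. Thus $\sum_l\zeta_l=\infty$.

The rotation angles are positive, tend to zero, and have infinite sum. Every point of the circle is an accumulation point of the best-response sequence.

This example relies on symmetry. We do not know whether, for general nonlinear constraints, convergence holds for generic potentials as it does in Theorem 3.2.

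**Remark 4.1** By [12, Corollary 3.1], the error bound implies upper Lipschitz stability under canonical perturbations. These replace the stationarity conditions by $\partial L_j/\partial x^j=a^j$ and the shared constraint by $g(x)\le b$. Stability means that nearby solutions of the perturbed system lie within $O(\|(a,b)\|)$ of $\bar U$. Example 4.1 shows that this property does not ensure convergence either.

In fact the two properties are equivalent for $C^2$ data, contrary to the conjecture preceding [12, Corollary 3.1]. Let $u$ be near a solution, and put $r=\|\Phi(u)\|_\infty$. Then $g_i(x)\le r$ and $\mu_i^j\ge-r$ for all $i$ and $j$.

- If $|g_i(x)|\le r$, set $b_i=g_i(x)$ and $\tilde\mu^j_i=\max\{0,\mu_i^j\}$.
- Otherwise $|\mu_i^j|\le r$ for every $j$. Set $b_i=0$ and $\tilde\mu_i^j=0$.

The point $(x,\tilde\mu)$ lies within $O(r)$ of $u$. It solves the perturbed system with this $b=O(r)$ and with $a^j=\frac{\partial L_j}{\partial x^j}(x,\tilde\mu^j)=O(r)$. Upper Lipschitz stability now gives (1.3).
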